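# Epistemic Resource Logic: Strongly Complete Tableaux and a Termination Dichotomy for the Multiplicative-Free Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logics ERL and ERL\* of Galmiche, Kimmel, and Pym extend Boolean BI with epistemic modalities indexed by named resources. We show that their tableaux calculus is incomplete as soon as a resource other than the unit is named. We repair it and prove soundness and completeness for arbitrary sets of local and global premisses. Countermodels can be taken cancellative whenever the monoid $U$ presented by the names is cancellative. We then determine when the calculus terminates on formulae without multiplicative connectives, for a fixed signature and without premisses. For ERL it always does. For ERL\*, with at least one agent, it does exactly when no element of infinite order in $U$ fixes an element of $U$. In the terminating cases validity is in PSPACE. With at least two agents, it is PSPACE-complete in these cases and EXPSPACE-hard in all others. With two agents and two independent names, adding any one multiplicative connective makes validity undecidable.

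## 1 Introduction

Reasoning about a system often means reasoning about its resources, such as memory cells, keys, and access tokens. The bunched logic BI [18] and its Boolean variant BBI interpret formulae over a partial commutative monoid of resources. Their *multiplicative* connectives $\mathrm I$, $\ast$, and $-\!\!\ast$ describe the empty resource, the splitting of a resource, and its extension.

BBI has been extended with agents' knowledge [5] and with modalities indexed by resources [4]. Galmiche, Kimmel, and Pym [9] combine these ideas in the Epistemic Resource Logic, ERL. Its modalities $\mathbf L^s_a$ and $\mathbf M^s_a$ depend on an agent $a$ and on a name $s$, taken from a finite set with a partial composition table. In the variant ERL\*, which they use to model access control, indistinguishability is preserved by composition. Their main theorem states that a labelled tableaux calculus is sound and complete for validity in each logic. They leave model-theoretic properties and complexity for further work.

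That calculus follows Larchey-Wendling's treatment of BBI [15]. General methods turn conditions on BBI models into labelled rules [6, 12], and BBI cannot distinguish cancellative partial monoids from arbitrary ones [17]. None of this gives a decision procedure: BBI is undecidable [3, 14, 16], even with $\ast$ as its only multiplicative [13]. Multi-agent epistemic logic, by contrast, is PSPACE-complete [10]. We know of no earlier termination or complexity result for the modalities of ERL.

We correct and strengthen the theorem of [9]. Our results are governed by the commutative monoid $U$ presented by the table of names. Call a formula *epistemic* if it contains no multiplicative. Call the signature *tame* if $zv=z$ in $U$ implies that $v$ has only finitely many powers. This holds, for example, if $U$ is cancellative or finite.

1. The calculus of [9] is incomplete whenever there is a name other than the unit (Proposition 1). A repaired calculus is sound and complete for both logics, for every signature and for arbitrary sets of local and global premisses (Theorems 3 and 4).
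2. If $U$ is cancellative, the repaired calculus is complete for cancellative models. If there is an agent, this condition is also necessary (Theorem 5).
3. On epistemic formulae without premisses, proof search terminates for ERL. For ERL\*, with at least one agent, it terminates exactly for the tame signatures. For each fixed signature for which it terminates, validity is in PSPACE (Theorem 6).
4. With at least two agents, this bound is tight, and ERL\* over a signature that is not tame is EXPSPACE-hard (Theorem 2). For some such signatures it is undecidable. Adding $\ast$ or $-\!\!\ast$ always gives undecidability. So does adding $\mathrm I$ or one global premiss, given two agents and two independent names (Theorem 1).

The repair in (1) uses standard methods, and (2) extends the result of [17] to names and agents. The principal new result is the dichotomy in (3) and (4). Its upper bound adapts the depth-first method for epistemic logic [10]. The lower bounds use tilings, the spy-point idea of hybrid logic [2], and the counters familiar from logics of knowledge and time [11] and from products of modal logics [8]. The case of $\ast$ is due to Knudstorp [13].

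In Section 2 we recall the logics, and in Section 3 we study $U$. In Section 4 we model tilings and computations, which gives the lower bounds. In Section 5 we present the calculus and establish soundness, completeness, and termination. The details of the termination argument are in the appendices.

## 2 The logics ERL and ERL\*

The definitions in this section are those of [9]. A *signature* $\Sigma=(A,Res,\cdot)$ consists of a finite set $A$ of agents, a finite set $Res$ of *names* containing $e$, and a partial operation $\cdot$ on $Res$. Formulae are given by
$$\phi::=p\mid\top\mid\neg\phi\mid\phi\wedge\phi\mid \mathrm I\mid\phi\ast\phi\mid\phi\mathbin{-\!\!\ast}\phi\mid \mathbf L_a^s\phi\mid \mathbf M_a^s\phi,$$
where $p$ ranges over a countable set of atoms, $a\in A$, and $s\in Res$. The other Boolean connectives and the remaining modalities of [9] are definable. We put $\mathbf K_a=\mathbf L_a^e$ and $\widetilde{\mathbf K}_a=\neg\mathbf K_a\neg$.

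**Definition 1 (Partial resource monoid).** A *PRM* is a partial commutative monoid $(R,\bullet,e)$ such that $Res\subseteq R$ and, for all names $s,t,u$, we have $s\bullet t=u$ iff $s\cdot t=u$. It is *cancellative* if $r\bullet r_1=r\bullet r_2$, with both sides defined, implies $r_1=r_2$.

Throughout, a signature is assumed to have at least one PRM. In statements about complexity, the signature is fixed.

**Definition 2 (Frame and model).** An *ERL frame* is a PRM with an equivalence relation $\sim_a$ for each agent. An *ERL\* frame* also satisfies *compatibility*: for all $k\in R$, if $r\sim_a r'$ and $r\bullet k$ is defined, then $r'\bullet k$ is defined and $r\bullet k\sim_a r'\bullet k$. A *model* is a frame with a valuation of the atoms.

The range of $k$ is left implicit in [9], but its tableau rule for compatibility and its joint-access example both use arbitrary $k\in R$.

**Definition 3 (Satisfaction and consequence).** Atoms and Boolean connectives are interpreted classically. Further:

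- $r\models \mathrm I$ iff $r=e$;
- $r\models\phi\ast\psi$ iff $r=r_1\bullet r_2$ for some $r_1\models\phi$ and $r_2\models\psi$;
- $r\models\phi\mathbin{-\!\!\ast}\psi$ iff $r\bullet r'\models\psi$ whenever $r\bullet r'$ is defined and $r'\models\phi$;
- $r\models\mathbf L_a^s\phi$ iff $r'\models\phi$ whenever $r\bullet s$ is defined and $r\bullet s\sim_a r'$;
- $r\models\mathbf M_a^s\phi$ iff some defined product $r'\bullet s$ satisfies $\phi$ and $r\sim_a r'\bullet s$.

We write $\Theta;\Gamma\models\phi$ if, in every model in which all of $\Theta$ holds everywhere, $\phi$ holds at each resource satisfying all of $\Gamma$. Validity is the case $\Theta=\Gamma=\emptyset$.

We call $\Theta$ the *global* and $\Gamma$ the *local* premisses. Infinite sets of premisses arise in practice: the joint-access policy of [9] uses an infinite scheme of global ones.

## 3 Some properties of signatures

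Let $U$ be the commutative monoid generated by $Res$, with unit $e$, subject to $st=u$ whenever $s\cdot t=u$. For $w\in U$, let $|w|$ be the least length of a word representing $w$.

Given a PRM $R$, let $R^0$ be the total monoid obtained by giving undefined products a new absorbing value $0$. The inclusion of $Res$ extends to a homomorphism $U\to R^0$, so $rw\in R^0$ is meaningful for $r\in R$ and $w\in U$.

If $st=u$ in $U$, for names $s,t,u$, then this homomorphism gives $s\cdot t=u$. Taking $t=e$ shows that distinct names are distinct in $U$. Hence $U$ is itself a PRM, and so is $U\times N$ for any partial commutative monoid $N$.

A *segment* of a commutative monoid is a non-empty subset closed under divisors. It is a partial commutative monoid, a product being defined when it lies in the subset.

For a word $w=s_1\cdots s_m$, write $\mathbf L_a^{[w]}$ for $\mathbf L_a^{s_1}\cdots\mathbf L_a^{s_m}$.

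**Lemma 1.**

1. If $r\models\mathbf L_a^{[w]}\psi$ and $rw\neq0$, then $rw\models\psi$.
2. In ERL\*, if $r\models\neg\mathbf L_a^{[z]}\neg\psi$, then there is $r'\models\psi$ such that $r'v\ne0$ and $r'v\sim_a r'$ for every $v\in U$ with $zv=z$.

*Proof.* Part 1 follows from reflexivity. For part 2, let $z=s_1\cdots s_m$. There are $r=r_0,\dots,r_m=r'$ with $r_{i-1}s_i\sim_a r_i$ and $r'\models\psi$. By compatibility and induction, $rs_1\cdots s_i\sim_a r_i$, so $rz\sim_a r'$. Since $rzv=rz\neq0$, compatibility gives $r'v\sim_a rzv=rz\sim_a r'$. ∎

**Definition 4 (Tameness and independence).** An element of $U$ has *infinite order* if its powers are pairwise distinct. The signature is *tame* if there are no $z,v\in U$ with $zv=z$ and $v$ of infinite order. Elements $v,v'\in U$ are *independent* if the products $v^iv'^j$ are pairwise distinct.

If the table defines only products with $e$, then $U$ is free. Such a signature is tame, and any two distinct names other than $e$ are independent.

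For a signature that is not tame, take a master key $z$ that absorbs two tokens. Let $Res=\{e,z,s,t\}$ and $z\cdot s=z\cdot t=z$, with no other products except those required by commutativity and the unit. Then $U=\mathbb N^2\cup\{z,z^2,\dots\}$, and the independent names $s,t$ both fix $z$.

Let $k=|Res|-1$, and regard words as elements of $\mathbb N^k$. Every congruence on $\mathbb N^k$ is a semilinear subset of $\mathbb N^{2k}$ [7], and the semilinear sets are exactly those definable in Presburger arithmetic [19]. Thus equality of words in $U$ is Presburger definable. By quantifier elimination, any fixed first-order condition built from it, such as divisibility, can be tested in polynomial time.

Let $\pi$ be the canonical map from $U$ to its group of fractions. Thus $\pi(w)=\pi(w')$ iff $zw=zw'$ for some $z$.

**Lemma 2.** If $\Sigma$ is tame, there is an integer $\kappa\geq1$ such that $\pi(uw')=\pi(w)$ implies $|u|\leq\kappa(|w|+|w'|+1)$.

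*Proof.* Call a word *normal* if it is the least representative of its element of $U$, ordering words by length and then lexicographically. Consider the triples of words $(w,w',u)$ with $u$ normal and $\pi(uw')=\pi(w)$. They form a Presburger definable set, hence a finite union of linear sets.

Suppose one of these linear sets has base $(w,w',u)$ and a period $(0,0,v)$ with $v\neq0$. The words $uv^j$ are all normal, so they are distinct in $U$, and $v$ has infinite order. Also $\pi(uvw')=\pi(uw')$, so $\pi(v)=\pi(e)$ and $zv=z$ for some $z$. This contradicts tameness.

So every non-zero period adds at least one to the combined length of $w$ and $w'$, and a bounded amount to the length of $u$. The bound follows. ∎

## 4 Modelling tilings and computations

### 4.1 Grids

Let $\mathcal W$ be a finite set of tiles, with horizontal and vertical matching relations $H_1,H_2$. It is undecidable whether $\mathcal W$ tiles $\mathbb N^2$ [1]. Take an atom $p_\tau$ for each tile, and put
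$$\mathit{tile}=\bigvee_\tau p_\tau,\qquad \mathit{next}_i(\tau)=\bigvee_{(\tau,\tau')\in H_i}p_{\tau'}.$$
For operators $\Box_1,\Box_2$, put
$$\theta(\Box_1,\Box_2)=\bigwedge_\tau\Big(p_\tau\to\bigwedge_{\tau'\ne\tau}\neg p_{\tau'}\wedge\bigwedge_{i=1,2}\big(\neg\Box_i\bot\wedge\Box_i\,\mathit{next}_i(\tau)\big)\Big).$$

**Theorem 1 (Undecidability).** The following are undecidable.

1. In either logic and for every signature: validity of formulae built with the Boolean connectives and $\ast$, and validity of those built with the Boolean connectives and $-\!\!\ast$.
2. In either logic, given two agents and two independent names: validity of formulae whose only multiplicative is $\mathrm I$, and consequence of an epistemic formula from one global epistemic premiss.
3. In ERL\*, given two agents and independent $v,v'\in U$ with $zv=zv'=z$ for some $z$: validity of epistemic formulae.

*Proof.* (1) By [13, Lemmas 3.3 and 3.4], from a set of Wang tiles one can compute a formula in the Boolean connectives and $\ast$ with the following property. If there is no tiling, it is valid in all associative ternary frames. Otherwise it is refutable in $(\wp(\mathbb N),\cup)$. Every PRM is such a frame. A refutation lifts along the projection to the PRM $U\times\wp(\mathbb N)$, which we equip with identity relations.

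For $-\!\!\ast$, let $\Box_i\psi=q_i\mathbin{-\!\!\ast}\psi$, and suppose $r\models\mathit{tile}\wedge(\top\mathbin{-\!\!\ast}\theta(\Box_1,\Box_2))$. We can successively choose $x_1,y_1,x_2,y_2,\dots$, with $x_i\models q_1$ and $y_i\models q_2$, so that every initial product $rx_1y_1\cdots$ is defined and carries a tile. Each $r_{ij}=rx_1\cdots x_iy_1\cdots y_j$ divides one of these products, so it is defined, and it satisfies $\theta$. By induction, the $r_{ij}$ carry unique, matching tiles. Conversely, write a tiling on the elements $(e,i,j)$ of $U\times\mathbb N^2$, and make $q_1$ true just at $(e,1,0)$ and $q_2$ just at $(e,0,1)$.

(2) Let $a\neq b$ be agents, let $s,t$ be independent names, and put $\theta=\theta(\mathbf L_b^s,\mathbf L_b^t)$. Consider
$$\mathrm I\wedge\mathit{tile}\wedge\mathbf K_a\big(\theta\wedge\mathbf L_a^s\widetilde{\mathbf K}_a\mathrm I\wedge\mathbf L_a^t\widetilde{\mathbf K}_a\mathrm I\big).$$
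Suppose this holds, necessarily at $e$. If $r\sim_a e$ carries a tile, then $rs$ and $rt$ are defined, carry matching tiles, and are again equivalent to $e$. So the resources $s^it^j$ carry a tiling. Likewise, if $\theta$ holds globally and $r\models\mathit{tile}$, the resources $rs^it^j$ carry a tiling.

Conversely, write a tiling on the elements $s^it^j$ of $U$. Let $\sim_a$ be the total relation and every other relation the identity. This is an ERL\* model in which $\theta$ holds globally and the displayed formula holds at $e$.

(3) Use $\neg\mathbf L_a^{[z]}\neg\big(\mathit{tile}\wedge\mathbf K_a\theta(\mathbf L_b^{[v]},\mathbf L_b^{[v']})\big)$. If it is satisfied, Lemma 1 gives a tiled resource $r'$ such that all $r'v^iv'^j$ are defined and satisfy $\theta$. They therefore carry a tiling. For the converse, use the frame from (2), with the tiling written on the elements $v^iv'^j$. ∎

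The master-key signature of Section 3, with two agents, is an instance of (3).

### 4.2 Space-bounded computations

For a set $W$, let $W^1=W\cup\{1\}$ be the partial monoid with unit $1$ in which products of two elements of $W$ are undefined. Take an equivalence on $U\times W$ that is preserved by multiplication by $U$, and extend it by the identity on $U\times\{1\}$. The result is a compatible relation on the PRM $U\times W^1$.

**Theorem 2 (Hardness).** Suppose there are at least two agents. Validity of epistemic formulae is PSPACE-hard in both logics. If $\Sigma$ is not tame, it is EXPSPACE-hard in ERL\*.

*Proof.* Two-agent S5 is PSPACE-hard [10], and every model is an S5 model for $\mathbf K_a,\mathbf K_b$. Conversely, an S5 model on $W$ gives an ERL\* model on $U\times W^1$, by placing a separate copy of it on each $\{u\}\times W$. This proves the first claim.

*A sequence problem.* We are given $\mathcal W,H_1,H_2$, a tile $\tau_0$, a set $E\subseteq\mathcal W$, and $N=2^n$ with $n$ in unary. We ask for an infinite sequence $\tau_0,\tau_1,\dots$ such that, for all $i$,
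$$(\tau_i,\tau_{i+1})\in H_1,\qquad(\tau_i,\tau_{i+N})\in H_2,\qquad \tau_i\in E\iff N\mid i .$$

This problem is EXPSPACE-hard by the usual encoding. Write the run of a deterministic machine as a sequence $\alpha_0\alpha_1\cdots$ of symbols. Each configuration has length $N$ and begins with a separator, and a halting configuration is repeated forever. Then $\alpha_{i+N+1}$ is a fixed function of $\alpha_i\alpha_{i+1}\alpha_{i+2}$.

A tile is a triple of symbols not showing the rejecting state, together with a state of a small automaton. The automaton checks that the text before the second separator is the initial configuration padded with blanks. The relation $H_1$ enforces overlap of triples and the automaton's step, $H_2$ enforces the function, and $E$ contains the triples beginning with a separator. A solution exists iff the machine does not reject.

*The formula.* Take words $z,v$ with $zv=z$ and $v$ of infinite order; both are non-empty. Put $X=\mathbf L_b^{[v]}$ and $Y=\mathbf L_a^{[v]}$. We use atoms $g,p_\tau,q_\tau$, *counter* bits $m_j$, and *register* bits $m'_j$, for $j<n$. Define
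$$\mathit{set}(O,\beta,m)=(\beta\to Om)\wedge(\neg\beta\to O\neg m),$$
$$\mathit{eq}=\bigwedge_j(m_j\leftrightarrow m_j'),\qquad \mathit{pass}_\tau=Yq_\tau\wedge\bigwedge_j\mathit{set}(Y,m_j',m_j').$$
Let $\chi$ be the conjunction, over all $\tau$ and $j$, of the following:

- (a) $Xg$, the statement that exactly one $p_\tau$ holds, $p_\tau\to X\,\mathit{next}_1(\tau)$, and $\bigvee_{\tau'\in E}p_{\tau'}\leftrightarrow\bigwedge_i\neg m_i$;
- (b) $\mathit{set}(X,\ m_j\oplus\bigwedge_{i<j}m_i,\ m_j)$, where $\oplus$ is exclusive or;
- (c) $\mathit{set}(\mathbf K_b,m_j,m_j)$ and $\mathit{set}(\mathbf K_b,p_\tau,p_\tau)$;
- (d) $p_\tau\to\widetilde{\mathbf K}_b(\mathit{eq}\wedge\mathit{pass}_\tau)$;
- (e) $\mathbf K_b\big(q_\tau\to(\mathit{eq}\wedge\mathit{next}_2(\tau))\vee(\neg\mathit{eq}\wedge\mathit{pass}_\tau)\big)$.

The following formula has polynomial size:
$$\Phi=\neg\mathbf L_a^{[z]}\neg\Big(g\wedge p_{\tau_0}\wedge\bigwedge_j\neg m_j\wedge\mathbf K_a(g\to\chi)\Big).$$

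*From a model to a solution.* If $\Phi$ is satisfied, Lemma 1 gives a resource $r$ satisfying the bracketed formula such that each $r_i=rv^i$ is defined and $r_i\sim_a r$. By induction, using (a) and (b), $r_i$ satisfies $g$ and $\chi$, has counter $i\bmod N$, and carries a unique tile $\tau_i$. The conditions on $H_1$ and $E$ follow. By (c), the counter and the tile are constant on the $b$-class of $r_i$.

Fix $i$. By (d), some $y\sim_b r_i$ has register $i\bmod N$ and satisfies $\mathit{pass}_{\tau_i}$. By compatibility, $yv^l$ is defined and $yv^l\sim_b r_{i+l}$ for all $l$. By (e) and induction, for $1\leq l\leq N$ the resource $yv^l$ satisfies $q_{\tau_i}$ and has register $i\bmod N$, since $\mathit{eq}$ fails for $1\le l<N$. At $l=N$, $\mathit{eq}$ holds, so (e) gives $(\tau_i,\tau_{i+N})\in H_2$.

*From a solution to a model.* Use $U\times W^1$ with $W=\{\star\}\cup\mathbb N$. The non-trivial $b$-classes are the sets $\{u\}\times W$. The only non-trivial $a$-class is $U\times\{\star\}$, and other agents have the identity relation.

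On $\{v^l\}\times W$, make $g$ and $p_{\tau_l}$ true and set the counter to $l\bmod N$. At $(v^l,i)$, for $i\in\mathbb N$, set the register to $i\bmod N$, and make $q_{\tau_i}$ true iff $i<l\leq i+N$. Atoms are otherwise false. This is well defined because $v$ has infinite order.

At $(v^l,\star)$, the operator $X$ ranges over $\{v^{l+1}\}\times W$. At $(v^l,i)$, the operator $Y$ refers just to $(v^{l+1},i)$. Hence $\chi$ holds at each $(v^l,\star)$, with $(v^l,l)$ as the witness for (d), and $\Phi$ holds at $(e,\star)$. As EXPSPACE is closed under complement, the theorem follows. ∎

## 5 A strongly complete tableaux calculus

### 5.1 Labels and constraints

A *label* is a finite multiset of names other than $e$ and of *constants* $c_1,c_2,\dots$. We write labels multiplicatively and identify $e$ with the empty label $\epsilon$. A *resource constraint* has the form $x\simeq y$, and an *agent constraint* has the form $x\eqcirc_a y$.

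**Definition 5 (Closure of constraints [9]).** The closure $\overline{\mathcal C}$ of a set of constraints $\mathcal C$ is the least superset that contains $\epsilon\simeq\epsilon$, makes $\simeq$ and each $\eqcirc_a$ symmetric and transitive, and is closed under the following rules. The rule $\langle c_a\rangle$ is used only for ERL\*.
$$\begin{array}{llll}
\langle d_r\rangle& xy\simeq xy\ \Rightarrow\ x\simeq x&\quad\langle c_r\rangle& x\simeq y,\ yk\simeq yk\ \Rightarrow\ xk\simeq yk\\
\langle k_r\rangle& x\eqcirc_a y\ \Rightarrow\ x\simeq x&\quad\langle k_a\rangle& x\eqcirc_a y,\ x\simeq k\ \Rightarrow\ k\eqcirc_a y\\
\langle r_a\rangle& x\simeq x\ \Rightarrow\ x\eqcirc_a x&\quad\langle c_a\rangle& x\eqcirc_a y,\ yk\simeq yk\ \Rightarrow\ xk\eqcirc_a yk
\end{array}$$

The *domain* of $\mathcal C$ is $D=\{x: x\simeq x\in\overline{\mathcal C}\}$. Let $\equiv$ be the monoid congruence on all labels generated by the resource constraints of $\mathcal C$, and let $M_{\mathcal C}$ be the quotient monoid.

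**Lemma 3.** The domain contains both sides of every constraint in $\overline{\mathcal C}$, and it is closed under sublabels and under $\equiv$. Moreover, $x\simeq y\in\overline{\mathcal C}$ iff $x\in D$ and $x\equiv y$. Hence $D/{\equiv}$ is a segment of $M_{\mathcal C}$.

*Proof.* The first claim follows from symmetry, transitivity, and $\langle k_r\rangle$. Closure under sublabels is $\langle d_r\rangle$. Every rule preserves the property that resource constraints relate $\equiv$-equivalent labels. Conversely, $\equiv$ is generated by steps from $yk$ to $xk$, where $x\simeq y$ or $y\simeq x$ is in $\mathcal C$. If $yk\in D$, then $\langle c_r\rangle$ gives $xk\simeq yk$, and so $xk\in D$. ∎

### 5.2 Labelled tableaux

A *branch* is a pair $\langle\mathcal F,\mathcal C\rangle$, where $\mathcal F$ is a set of labelled formulae $\mathbb T\phi:x$ and $\mathbb F\phi:x$, and $\mathcal C$ is a set of constraints.

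The rules are listed below. A constraint in a premiss must belong to $\overline{\mathcal C}$. A bar separates alternative conclusions, each of which is added to its own copy of the branch. The constants $c,c'$ are distinct and do not yet occur on the branch.

$$\begin{array}{lll}
\text{Rule}&\text{Premiss}&\text{Conclusions}\\ \hline
\mathbb T\neg&\mathbb T\neg\phi:x&\mathbb F\phi:x\\
\mathbb F\neg&\mathbb F\neg\phi:x&\mathbb T\phi:x\\
\mathbb T\wedge&\mathbb T\phi\wedge\psi:x&\mathbb T\phi:x,\ \mathbb T\psi:x\\
\mathbb F\wedge&\mathbb F\phi\wedge\psi:x&\mathbb F\phi:x\ \mid\ \mathbb F\psi:x\\
\mathbb T\mathrm I&\mathbb T\mathrm I:x&x\simeq\epsilon\\
\mathbb T\ast&\mathbb T\phi\ast\psi:x&\mathbb T\phi:c,\ \mathbb T\psi:c',\ x\simeq cc'\\
\mathbb F\ast&\mathbb F\phi\ast\psi:x,\ \ x\simeq yy'&\mathbb F\phi:y\ \mid\ \mathbb F\psi:y'\\
\mathbb T{-\!\!\ast}&\mathbb T\phi\mathbin{-\!\!\ast}\psi:x,\ \ xy\simeq xy&\mathbb F\phi:y\ \mid\ \mathbb T\psi:xy\\
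\mathbb F{-\!\!\ast}&\mathbb F\phi\mathbin{-\!\!\ast}\psi:x&\mathbb T\phi:c,\ \mathbb F\psi:xc,\ xc\simeq xc\\
\mathbb T\mathbf L&\mathbb T\mathbf L_a^s\phi:x,\ \ xs\eqcirc_a y&\mathbb T\phi:y\\
\mathbb F\mathbf L&\mathbb F\mathbf L_a^s\phi:x&\mathbb F\phi:c,\ xs\eqcirc_a c\\
\mathbb T\mathbf M&\mathbb T\mathbf M_a^s\phi:x&\mathbb T\phi:cs,\ x\eqcirc_a cs\\
\mathbb F\mathbf M&\mathbb F\mathbf M_a^s\phi:x,\ \ x\eqcirc_a ys&\mathbb F\phi:ys\\
\text{local}&\gamma\in\Gamma&\mathbb T\gamma:c_1\\
\text{global}&\theta\in\Theta,\ \ x\simeq x&\mathbb T\theta:x
\end{array}$$

**Definition 6 (Tableau and proof).** Let $\mathcal C_\Sigma=\{st\simeq u: s\cdot t=u\}$. A *tableau* for $\phi$ is obtained by finitely many rule applications from the root branch
$$\langle\{\mathbb F\phi:c_1\},\ \mathcal C_\Sigma\cup\{c_1\simeq c_1\}\rangle .$$
A branch is *closed* if $\mathcal F\cup\overline{\mathcal C}$ contains one of the following, and *open* otherwise:

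1. $\mathbb T\psi:x$, $\mathbb F\psi:y$, and $x\simeq y$;
2. $\mathbb F\top:x$;
3. $\mathbb F\mathrm I:x$ and $x\simeq\epsilon$;
4. $st\simeq u$, for names such that $s\cdot t$ is undefined or differs from $u$.

We write $\Theta;\Gamma\vdash\phi$ if some tableau for $\phi$ has only closed branches.

The label of every formula on a branch lies in its domain. So does every name, because $s\cdot e=s$. Condition 4 with $t=e$ closes any branch that identifies two names.

The rules for the connectives are those of [9]. The additions are $\mathcal C_\Sigma$, condition 4, and the two rules for premisses. The first two additions have no effect when $Res=\{e\}$. In every other case a repair is needed.

**Proposition 1.** If $Res\neq\{e\}$, the calculus of [9] is incomplete for both logics.

*Proof.* The formula $\mathrm I\to\neg(\top\mathbin{-\!\!\ast}\mathrm I)$ is valid, because every PRM contains a resource other than $e$. A proof of it in that calculus would mention no other name, so it would also be a proof over the signature with $Res=\{e\}$. There the calculus is sound, and the formula fails in the one-element model. ∎

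The defect goes beyond the distinctness of names. If $s\cdot t=u$ and $s,t\ne e$, then $\mathbf L_a^s\mathbf L_a^tp\to\mathbf L_a^up$ is valid. It is not provable in [9], since the rules there never consult the table, and the formula fails in the free monoid on the names.

**Definition 7 (Saturation and regularity).** An applicable rule instance is *fulfilled* if, after substituting some labels for $c,c'$, one of its conclusions already holds. This means that its constraints are in $\overline{\mathcal C}$ and its formulae are in $\mathcal F$ up to $\simeq$ on labels. A branch is *saturated* if all applicable instances are fulfilled. A tableau is *regular* if it is built by applying only unfulfilled instances.

### 5.3 Soundness

**Theorem 3 (Soundness).** In both logics, $\Theta;\Gamma\vdash\phi$ implies $\Theta;\Gamma\models\phi$.

*Proof.* Take a model in which $\Theta$ holds everywhere and some $r$ satisfies $\Gamma$ but not $\phi$. A *realization* of a branch is a homomorphism from labels to $R^0$ that fixes the names, sends $c_1$ to $r$, and satisfies two conditions:

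- the two sides of each constraint have non-zero values, which are equal or $\sim_a$-related as the constraint requires;
- each formula is true or false at the value of its label, according to its sign.

The rules of Definition 5 preserve the first condition. For $\langle d_r\rangle$, a factor of a non-zero element is non-zero. The rule $\langle c_a\rangle$ is compatibility, and the other rules are immediate. Hence no closed branch has a realization; for closure condition 4, this uses Definition 1.

The root has a realization, again by Definition 1. If a rule is applied to a realized branch, the relevant clause of Definition 3 makes one of its conclusions true, once the new constants are sent to the witnesses given by that clause. So every tableau has a realized, and therefore open, branch. ∎

### 5.4 Countermodels and completeness

The rules can also be read in a frame. Labels then range over $R$, the relation $\simeq$ is equality of defined products, and $\eqcirc_a$ is $\sim_a$. A *Hintikka labelling* of a frame is a set $\mathcal H$ of signed formulae labelled by resources such that, under this reading:

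- closure conditions 1–3 fail;
- whenever the premiss of a rule for a connective holds, one of its conclusions holds for some $c,c'\in R$.

**Lemma 4.** Let $\mathcal H$ be a Hintikka labelling, and make $p$ true at $r$ iff $\mathbb Tp:r\in\mathcal H$. Then $\mathbb T\psi:r\in\mathcal H$ implies $r\models\psi$, and $\mathbb F\psi:r\in\mathcal H$ implies $r\not\models\psi$.

*Proof.* We use induction on $\psi$. Atoms, $\top$, and $\mathrm I$ are handled by conditions 1–3 and the rule $\mathbb T\mathrm I$. Each remaining rule is a satisfaction clause or its negation, with membership in $\mathcal H$ replacing the truth or falsity of immediate subformulae. For example, if $\mathbb F\mathbf M_a^s\psi:r\in\mathcal H$, then $\mathbb F\psi$ labels every defined $r'\bullet s\sim_a r$. By induction $\psi$ fails at all of these, so $r\not\models\mathbf M_a^s\psi$. ∎

**Lemma 5.** Let $B=\langle\mathcal F,\mathcal C\rangle$ be an open saturated branch, possibly infinite, with $\mathcal C_\Sigma\subseteq\mathcal C$ and all formula labels in $D$. Let $R_B=D/{\equiv}$, and put $[x]\sim_a[y]$ iff $x\eqcirc_a y\in\overline{\mathcal C}$. Then $R_B$ is a frame of the logic in question, and the image of $\mathcal F$ is a Hintikka labelling.

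*Proof.* By Lemma 3, $R_B$ is a partial commutative monoid. For names, $[s]\bullet[t]=[u]$ iff $st\simeq u\in\overline{\mathcal C}$. By $\mathcal C_\Sigma$ and the failure of condition 4, this holds iff $s\cdot t=u$. In particular $s\mapsto[s]$ is injective, and identifying $s$ with $[s]$ makes $R_B$ a PRM.

The relation $\sim_a$ is well defined by $\langle k_a\rangle$ and symmetry. It is reflexive by $\langle r_a\rangle$, hence an equivalence, and in ERL\* it is compatible by $\langle c_a\rangle$. Thus a constraint holds of classes in $R_B$ iff it is in $\overline{\mathcal C}$, for any choice of representatives. Openness and saturation now give the two requirements on a Hintikka labelling. ∎

**Theorem 4 (Strong completeness).** In both logics, for every signature and all sets $\Theta,\Gamma$, if $\Theta;\Gamma\models\phi$ then $\Theta;\Gamma\vdash\phi$.

*Proof.* Call a finite branch *consistent* if it cannot be expanded into a tableau with only closed branches, and suppose that the root is consistent. When a rule is applied to a consistent branch, at least one of the resulting branches is consistent.

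Ignoring the choice of new constants, there are countably many rule instances. List them so that each occurs infinitely often. Starting from the root, at stage $i$ apply the $i$th instance if it is applicable, and keep a consistent result. Let $B$ be the union of these branches.

A constraint in the closure has a finite derivation. So $B$ is open, and any instance applicable to $B$ is applicable from some stage onwards, and is eventually applied. Thus $B$ is saturated.

Lemmas 4 and 5 give a model in which $\phi$ fails at $[c_1]$. By the rules for premisses, $\Gamma$ holds at $[c_1]$ and $\Theta$ holds everywhere. ∎

Since proofs are finite, both consequence relations are compact. We can also restrict the class of models.

**Theorem 5 (Cancellative completeness).** The following hold in both logics.

1. If $U$ is cancellative and $\Theta;\Gamma\nvdash\phi$, there is a countermodel whose PRM is a segment of a countable cancellative commutative monoid.
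2. If $U$ is not cancellative and $A\neq\emptyset$, some unprovable epistemic formula is valid in all cancellative models.

*Proof.* (1) We show that $M_{\mathcal C}$ is cancellative at each stage of the preceding construction. At the root it is the product of $U$ and a free commutative monoid. Only $\mathbb T\mathrm I$ and $\mathbb T\ast$ change it.

Adding $x\simeq\epsilon$ identifies $y$ and $y'$ exactly when $yx^i=y'x^j$ for some $i,j$. This preserves cancellativity.

Before $x\simeq cc'$ is added, the constants $c,c'$ are unused, so the monoid is $N\times\mathbb N^2$ with $x\in N$. Afterwards each element can be written as $yc^i$ with $i\geq0$, or as $yc'^j$ with $j\geq1$, where $y\in N$. Let $G$ be the group of fractions of $N$. The assignment
$$y\mapsto(y,0),\qquad c\mapsto(1,1),\qquad c'\mapsto(x,-1)$$
defines a homomorphism from the new monoid to $G\times\mathbb Z$. It sends the expressions above to the pairwise distinct elements $(y,i)$ and $(yx^j,-j)$. So the new monoid embeds in a group.

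Every equation in the limit monoid holds at a finite stage, so the limit is cancellative too. By Lemma 3, $R_B$ is a segment of it.

(2) Choose words with $uw=uw'$ and $w\neq w'$ in $U$. For words $v$, define $\delta_\epsilon=\top$ and $\delta_{sv}=\neg\mathbf L_a^s\bot\wedge\mathbf L_a^s\delta_v$. Then $r\models\delta_v$ implies $rv\neq0$. Consider
$$\delta_{uw}\wedge\mathbf L_a^{[w]}p\wedge\mathbf L_a^{[w']}\neg p .$$
If this holds at $r$, then $rwu=rw'u\neq0$, while Lemma 1 gives $rw\models p$ and $rw'\not\models p$. So the model is not cancellative. But the formula holds at $e$ in $U$, with identity relations and $p$ true only at $w$. Its negation is therefore as required. ∎

### 5.5 Termination and complexity

In this subsection there are no premisses.

**Theorem 6 (Termination).** Fix a signature.

1. Suppose that the logic is ERL, or that it is ERL\* and $\Sigma$ is tame. Then every branch of a regular tableau for an epistemic formula of size $n$ has at most $2^{O(n\log n)}$ rule applications. Regular proof search decides the validity of epistemic formulae, and this problem is in PSPACE.
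2. If $\Sigma$ is not tame and $A\neq\emptyset$, there is an epistemic formula on which regular proof search for ERL\* never reaches a closed or saturated branch.

*Proof.* Part 1 is proved in Appendices A and B.

For part 2, take $zv=z$ with $v$ of infinite order, write $z=s_1\cdots s_m$, and let $\phi=\mathbf L_a^{[z]}\neg\mathbf K_ap$. This formula fails in $U$ when $p$ holds everywhere, and no branching rule applies to it. So every tableau for it has a single, open branch.

The first steps of a regular tableau are forced. They add $c_is_i\eqcirc_a c_{i+1}$ for $1\le i\leq m$, and then $\mathbb T\mathbf K_ap:c$, where $c=c_{m+1}$. By $\langle c_a\rangle$ and transitivity, $c\eqcirc_a c_1z$. Lemma 3 gives $c_1zv^j\simeq c_1z$, so $\langle c_a\rangle$ gives $cv^j\eqcirc_a c$ for all $j$.

The labels $cv^j$ are pairwise inequivalent under $\equiv$. Saturation would require $\mathbb Tp$ at each of them, so no finite branch is saturated. ∎

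Theorems 1, 2, and 6, together with PSPACE $\neq$ EXPSPACE, give the following.

**Corollary 1 (Dichotomy).** Fix a signature with at least two agents.

1. Validity of epistemic formulae in ERL is PSPACE-complete.
2. In ERL\*, it is PSPACE-complete if $\Sigma$ is tame. Otherwise it is EXPSPACE-hard, and so not in PSPACE.
3. Suppose $\Sigma$ is tame and has two independent names. In either logic, the epistemic language extended with a subset of $\{\mathrm I,\ast,-\!\!\ast\}$ has a decidable validity problem iff that subset is empty.

## 6 Conclusions

Once the table of names is built into the calculus, labelled tableaux are strongly complete for ERL and ERL\*. The monoid presented by that table determines whether cancellative models suffice, and whether proof search for ERL\* terminates on epistemic formulae.

Two questions remain. We have not settled the decidability of the epistemic language extended with $\mathrm I$ when there is only one agent or no pair of independent names. Nor have we given an upper bound for epistemic ERL\* over signatures that are not tame but fall outside Theorem 1(3).

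## Appendix A: Trees of constraints

Assume the hypothesis of Theorem 6(1). Fix an epistemic formula $\phi$ of size $n$ and modal depth $d=\mathrm{md}(\phi)$.

In a tableau for $\phi$, only $\mathbb F\mathbf L$ and $\mathbb T\mathbf M$ add constraints. Each adds one of the form $y\eqcirc_a c\sigma$, with $c$ new and $\sigma$ a name. So $\equiv$ is always the congruence generated by $\mathcal C_\Sigma$. By Lemma 3 and $\langle k_a\rangle$, we may work with labels modulo $\equiv$, that is, in the product $M$ of $U$ with the free commutative monoid on the constants.

**Definition 8 (Tree).** A *tree* $T$ is a finite set of constants, each equipped with a name $\sigma_c$. The *points over $c$* are the elements $c\sigma_cw$ with $w\in U$, and $c\sigma_c$ is the *seed* of $c$.

Trees are built from the root $c_1$, with $\sigma_{c_1}=e$, by adding one constant at a time. A new constant $c$ has an agent $a_c$ and an *anchor* $y_c$. The anchor is a point over an existing constant, which becomes the parent of $c$. The constant $c$ contributes the following *$a_c$-links*:

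- in ERL, the pair $(y_c,\,c\sigma_c)$;
- in ERL\*, all pairs $(y_cw,\,c\sigma_cw)$ with $w\in U$.

The first member of a link is its *upper end*, and the second its *lower end*. We require that $y_c$ is not the lower end of an $a_c$-link.

Let $\approx_a$ be the equivalence on points generated by the $a$-links. The *level* of a point is the depth of its constant in the tree. A *family* consists of a constant and its children.

**Lemma 6.** No point is both an upper end and a lower end of $a$-links. Hence each $\approx_a$-class lies over a single family and is connected by the links within that family.

*Proof.* In ERL, the first claim is the requirement on anchors. In ERL\*, suppose that an upper end $y_cw$, with $a_c=a$, is also the lower end of an $a$-link. Then the parent of $c$ has agent $a$, so every point over that parent is such a lower end. This includes $y_c$, a contradiction.

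A path of $a$-links therefore alternates between upper and lower ends. It passes from a constant to one of its children and then back to the same constant. ∎

Next we define the *height* $h(x)$ of a point $x$ over $c$.

- In ERL, put $h_{c_1}=0$ and $h_c=h(y_c)$, and let $h(x)=h_c+\min\{|w|:x=c\sigma_cw\}$.
- In ERL\*, first define its *time* in the group of fractions of $U$. Put $\mathrm{tm}(cu)=g_c\pi(u)$, where $g_{c_1}=1$ and $g_c=\mathrm{tm}(y_c)\pi(\sigma_c)^{-1}$. By induction, the time of every point lies in $\pi(U)$. Let $h(x)=\min\{|w|:\pi(w)=\mathrm{tm}(x)\}$.

In both cases $h(c_1)=0$, the two ends of a link have equal height, and $h(xs)\leq h(x)+1$ for each name $s$. Call a point *short* if its height is at most $d$. Put $\ell=\kappa(2d+2)$ and $P=(\ell+1)^k$, where $\kappa$ is given by Lemma 2 for ERL\* and is $1$ for ERL.

**Lemma 7.** If the seed of $c$ is short, every short point over $c$ has the form $cu$ with $|u|\leq\ell$. So there are at most $P$ such points.

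*Proof.* In ERL, $u=\sigma_cw$ with $|w|\leq d$. In ERL\*, write $\mathrm{tm}(cu)=\pi(w)$ and $\mathrm{tm}(c\sigma_c)=\pi(w')$ with $|w|,|w'|\leq d$. Then $\pi(uw')=\pi(w\sigma_c)$, and Lemma 2 applies. ∎

This is the only use of tameness in the appendices.

Let $\mathcal C_T$ consist of $\mathcal C_\Sigma$, the constraint $c_1\simeq c_1$, and all constraints $y_c\eqcirc_{a_c}c\sigma_c$. The following holds for any set of constraints whose closure contains $\mathcal C_T$:

> (†) If either end of an $a$-link is in the domain, then its two ends are $\eqcirc_a$-related.

In ERL each link is a constraint. In ERL\*, (†) follows from $\langle c_a\rangle$ and symmetry.

Call a set $\Delta$ of points *admissible* if it contains all seeds and is closed under every $\approx_a$. Let $R(T,\Delta)$ be the segment of $M$ consisting of $U$ and all divisors of elements of $\Delta$. On it, let $\sim_a$ be the union of the identity and the restriction of $\approx_a$.

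**Lemma 8.**

1. If $\Delta$ is admissible, $R(T,\Delta)$ is a frame of the logic in question, and its set of points is closed under every $\approx_a$.
2. Let $\Delta$ be the least admissible set. A point $x$ is in the domain of $\mathcal C_T$ iff $x\in R(T,\Delta)$. For such $x$, we have $x\eqcirc_a y\in\overline{\mathcal C_T}$ iff $y$ is a point and $x\approx_a y$.

*Proof.* (1) The segment contains $U$, so it is a PRM. In ERL, every non-trivial class contains a seed and so lies in $\Delta$.

In ERL\*, the relation $\approx_a$ is preserved by multiplication by $U$. If $x\approx_a y$ and $xw\in\Delta$, then $yw\in\Delta$, which proves closure. For compatibility, let $x\approx_a y$ and suppose $x\bullet w$ is defined. Each element of the segment contains at most one occurrence of a constant, so $w\in U$. Thus $xw\approx_a yw$, and $yw$ is in the segment by closure.

(2) Send each label to its class in $M$ if that lies in $R(T,\Delta)$, and to $0$ otherwise. This homomorphism satisfies $\mathcal C_T$, and hence its closure, as in the proof of Theorem 3. That gives both implications from left to right.

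Conversely, the domain contains the seeds, so by (†) it contains $\Delta$. By Lemma 3 it contains the divisors of elements of $\Delta$. Applying (†) along a path of links gives the last implication. ∎

## Appendix B: Proof of termination and of the space bound

**Lemma 9.** For each branch $\langle\mathcal F,\mathcal C\rangle$ of a regular tableau for $\phi$, there is a tree $T$ with $\overline{\mathcal C}=\overline{\mathcal C_T}$ such that:

- (a) if $\mathbb T\psi:x$ or $\mathbb F\psi:x$ is in $\mathcal F$, then $x$ is a point whose height and level are both at most $d-\mathrm{md}(\psi)$;
- (b) all seeds are short, $T$ has depth at most $d$, and each constant has at most $nP$ children.

*Proof.* We build $T$ along the branch. Heights and levels of existing points do not change as it grows. The root satisfies (a), and the Boolean rules preserve it.

Consider $\mathbb T\mathbf L$ or $\mathbb F\mathbf M$, applied at $x$. By Lemma 8, the new label is a point in the class of $xs$ or of $x$. Its height is at most $h(x)+1$. By Lemma 6, its level exceeds that of $x$ by at most one. The modal depth falls by one, so (a) is preserved.

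Now suppose that $\mathbb F\mathbf L$ or $\mathbb T\mathbf M$ adds $y\eqcirc_a c\sigma$, where $y$ is $xs$ or $x$. Put $a_c=a$ and $\sigma_c=\sigma$. If $y$ is not the lower end of an $a$-link, put $y_c=y$. Otherwise let $y_c$ be the upper end of such a link, which is a permitted anchor by Lemma 6. By (†), adding $y_c\eqcirc_a c\sigma$ gives the same closure as adding $y\eqcirc_a c\sigma$. The new formula is placed at the seed $c\sigma$, which is in the class of $y$, so (a) follows as before.

Every seed carries a formula, so (a) gives the first two parts of (b). For the third, suppose that $c$ and an earlier constant $c'$ were introduced for the same modal subformula and have the same anchor. Just before $c$ was introduced, $y_c\eqcirc_a c'\sigma$ was in the closure. By (†), so was $y\eqcirc_a c'\sigma$, and $c'\sigma$ already carried the required formula. The instance was therefore fulfilled, contrary to regularity.

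So a child is determined by a subformula and a short point over its parent. Lemma 7 gives the bound $nP$. ∎

*Proof of Theorem 6(1).*

**Termination.** By Lemma 9, a branch has at most $(nP+1)^d$ constants. Each has at most $P$ short points, and each point carries at most $2n$ signed formulae. Every regular step adds a new pair of a signed formula and a point. So a branch has at most $2nP(nP+1)^d$ steps. Since $P$ is polynomial in $n$ and $d\leq n$, this is $2^{O(n\log n)}$.

The search is effective. All points inspected by the rules are short, as are the members of their classes and of the least admissible set. The short points can be listed, and equality, divisibility, and links between them can be tested as explained in Section 3. By Lemma 8, this decides whether a branch is closed, and finds an unfulfilled instance if there is one.

The search therefore ends either with a closed tableau or with an open saturated branch. In the first case $\phi$ is valid by Theorem 3. In the second it is not, by Lemmas 4 and 5.

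**Certificates.** A *certificate* consists of:

- a tree $T$ satisfying Lemma 9(b);
- an admissible set $\Delta$ of short points;
- a Hintikka labelling $\mathcal H$ of $R(T,\Delta)$ by signed subformulae of $\phi$, containing $\mathbb F\phi:c_1$, in which each $\psi$ labels only points of height at most $d-\mathrm{md}(\psi)$.

If a certificate exists, $\phi$ is not valid, by Lemmas 4 and 8.

Conversely, if $\phi$ is not valid, regular search gives an open saturated branch $B$. Take its tree, the least admissible set, and its labelled formulae. At a point $x$, the modal rules depend only on whether $xs$ is defined, on the classes of $x$ and $xs$, and on which members of these classes are divisible by $s$. The first two agree in $R_B$ and $R(T,\Delta)$ by Lemma 8. The third agrees because both are segments of $M$. By Lemmas 5 and 9, we have a certificate.

**Polynomial space.** The *record* of a constant $c$ consists of $\sigma_c$, $a_c$, $y_c$, the height of its seed, and the parts of $\Delta$ and $\mathcal H$ over $c$. In ERL\*, it also contains a word of length at most $d$ representing the time of the seed. By Lemma 7, a record has polynomial size.

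We guess a certificate depth first. On visiting $c$, we hold the records of $c$, its parent, and its siblings. We guess the records of its at most $nP$ children, allowing none at depth $d$, and check their anchors, heights, and times. We then check every condition on $\Delta$ and $\mathcal H$ whose premiss concerns a point over $c$.

The records held suffice for these checks, for the following reasons.

- A point over $c$ belongs to $R(T,\Delta)$ iff it divides an element of $\Delta$ over $c$.
- If a modal formula labels $x$, then $x$ and $xs$ are short.
- The class of a short point over $c$ consists of short points. By Lemma 6, it lies over the family of $c$ or that of its parent, so it is found by searching the polynomially many short points there.

Finally we visit the children one at a time, reusing space. The recursion has depth at most $d$ and stores polynomially many records at each level. So non-validity is in nondeterministic polynomial space. By Savitch's theorem and the closure of PSPACE under complement, validity is in PSPACE. ∎
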